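# Every Signal or None: Complex Basis Pursuit on Random Supports of Extended Delsarte-Goethals Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—On the erasure channel, the success of a linear code depends on the erased positions and not on the transmitted word. This paper shows that noiseless Basis Pursuit over $\mathbb C$ behaves in the same way on the $M\times N$ extended Delsarte-Goethals frames, where $M=2^m$ and $m\to\infty$ through odd values. Fix $\varepsilon>0$ and draw a support of size $k$ uniformly at random. If $k\le(1-\varepsilon)M/\ln(N/M)$, then with high probability every vector on that support is recovered. If $k\ge(1+\varepsilon)M/\ln(N/M)$, then with high probability no vector with that support is recovered. Both statements allow the phases to be chosen after the support is known. They hold for every order of the frame, including the highest, where the coherence is $1/\sqrt2$ and the spark is 3. The proofs apply to a class of projective 2-designs that includes all complete sets of mutually unbiased bases.**

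## I. Introduction

Basis Pursuit estimates a sparse vector $\alpha$ from the measurements $\Phi\alpha$ by solving

$$\min\{\|z\|_1: z\in\mathbb C^N,\ \Phi z=\Phi\alpha\},\tag{1}$$

where $\Phi$ is an $M\times N$ sensing matrix. We say that $\alpha$ is *recovered* if it is the unique minimizer.

Jafarpour, Duarte and Calderbank [1] studied this program for the extended Delsarte-Goethals frames (EDGFs) of a fixed order $r$, which have $N=M^{r+2}+M$ columns. They showed that worst-case recovery stops at sparsity of order $\sqrt M$. They also showed that a vector with random support and random signs is recovered up to sparsity $c_3M/\log N$, for an unspecified constant $c_3$. The general theorem they invoke gives a constant of order $4^{-r}$. Other work on random supports falls into two groups.

**Random phases [2]–[9]:** Guarantees of order $M/\log N$ for incoherent frames are proved in [2]–[4]. For real Gaussian matrices the threshold is asymptotic to $M/(2\log(N/M))$ as $M/N\to0$ [5], and the complex curve of [6] is asymptotic to $M/\log(N/M)$. Monajemi et al. [7] observed Gaussian thresholds numerically for Delsarte-Goethals and other deterministic matrices, and a universality theorem for regularized regression appears in [8]. The closest result to ours is that of Chen et al. [9], who prove the Gaussian threshold for a class of deterministic matrices. It requires independent random phases and $M/N\to d\in(0,1)$, and for tight frames it forces the coherence to vanish. An EDGF has $M/N<1/M$.

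**Arbitrary phases [10], [11]:** Chrétien and Ho [10] derive a null space property on most supports from the coherence $\mu$, at sparsity below $1/\mu$. Chen et al. [11] recover all vectors on a random support of linear size, using randomly sampled rows of a bounded unitary matrix. Neither result locates a threshold.

We determine the threshold of the EDGFs without any model for the phases. Let $k^*=M/\log(N/M)$, where logarithms are natural, and fix $\varepsilon>0$. For a uniformly random support of size $k$, the following hold with probability tending to one as $M=2^m\to\infty$ with $m$ odd:

(i) if $k\le(1-\varepsilon)k^*$, then (1) recovers *every* vector on the support;

(ii) if $k\ge(1+\varepsilon)k^*$, then (1) recovers *no* vector with that support.

The order may be any $0\le r\le(m-1)/2$, so the coherence need not be small.

Statement (i) removes the random signs from [1] and gives the best constant. Statement (ii) is stronger than failure for random phases, which leaves room for exponentially many recoverable sign patterns. Its main ingredient is a covering theorem for dual certificates (Lemma 4.2).

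Section II collects the tools. Section III bounds null vectors on a random support, and Section IV bounds dual certificates. Section V deduces the threshold and applies it to the EDGFs. Section VI closes with open questions.

## II. Background and Notation

### A. Recovery on a Given Support

The columns $\varphi_j$ of $\Phi$ are unit vectors indexed by $[N]=\{1,\dots,N\}$. The coherence is $\mu=\max_{j\ne l}|\varphi_l^\dagger\varphi_j|$, and $\|\cdot\|$ is the Euclidean norm. The set of dual certificates is

$$\mathcal Y\doteq\{y\in\mathbb C^M:\|\Phi^\dagger y\|_\infty\le1\}.$$

We use the null space property and the Lagrange optimality condition for (1).

*Theorem 2.1 (see [12]):* If $\|h_S\|_1<\|h_{S^c}\|_1$ for every nonzero null vector $h$ of $\Phi$, then every vector supported in $S$ is recovered. If $\alpha$ is a minimizer of (1), then some $y\in\mathcal Y$ satisfies $|\varphi_j^\dagger y|=1$ on the support of $\alpha$.

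We identify $\mathbb C^M$ with $\mathbb R^n$, where $n=2M$, and write $\langle x,y\rangle=\mathrm{Re}\,x^\dagger y$. The set of $q$th roots of unity is $\Omega_q$.

### B. Admissible Frames

Define

$$L\doteq\log(N/M),\qquad \nu\doteq L^{-4},\qquad \mathcal N(l)\doteq\{j:|\varphi_l^\dagger\varphi_j|>\nu\},\qquad D\doteq\max_l|\mathcal N(l)|.$$

The neighborhood $\mathcal N(l)$ contains $l$, and the neighbor relation is symmetric.

*Definition 2.1:* A sequence of frames with $M\to\infty$ is *admissible* if the following hold.

(A1) $\Phi\Phi^\dagger=(N/M)I$. Moreover, some probability weights $\varpi_j\ge1/(2N)$ make the columns a projective 2-design. That is, $\sum_j\varpi_j(\varphi_j\varphi_j^\dagger)^{\otimes2}$ is the average of $(\varphi\varphi^\dagger)^{\otimes2}$ over the unit sphere.

(A2) $L=M^{o(1)}$, and $\mu$ is bounded away from 1.

(A3) $\log D=o(L)$, and each frame has either $D=1$ or $N\ge M^3$.

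The projectors of a 2-design span all $M\times M$ matrices. Hence $N\ge M^2$, and $\log M\le L\le\log N\le2L$.

For a matrix $B$, the spherical averages of $|\varphi^\dagger B\varphi-\mathrm{tr}B/M|^2$ and $|\varphi^\top B\varphi|^2$ are at most $\|B\|_F^2/M^2$ and $2\|B\|_F^2/M^2$. By (A1), averaging over a uniform index $J\in[N]$ instead at most doubles these bounds. In particular,

$$\mathbb E|\varphi_J^\dagger y|^2=\frac{\|y\|^2}M,\qquad \mathbb E|\varphi_J^\top B\varphi_J|^2\le\frac{4\|B\|_F^2}{M^2},\qquad \mathbb E|\varphi_J^\dagger y|^4\le\frac{4\|y\|^4}{M^2}.\tag{2}$$

A symmetric operator $A$ on $\mathbb R^n$ can be written as $\langle b,Ab\rangle=b^\dagger B_1b+\mathrm{Re}\,b^\top B_2b$, where $\mathrm{tr}A=2\,\mathrm{tr}B_1$ and $\|A\|_F^2=2\|B_1\|_F^2+2\|B_2\|_F^2$. So if $b=\omega\varphi_J$, where the phase $\omega$ may depend on $J$, then

$$\mathbb E\big(\langle b,Ab\rangle-\mathrm{tr}A/n\big)^2\le4\|A\|_F^2/M^2.\tag{3}$$

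If $\omega$ is independent of $J$ and uniform on $\Omega_q$ with $q\ge3$, then also $\mathbb E\langle b,y\rangle^2=\|y\|^2/n$.

### C. Random Supports

In Sections III and IV, $\Phi$ is admissible and $M$ is large. The indices $J,J_1,\dots,J_k$ are independent and uniform on $[N]$, and

$$c\doteq kL/M$$

tends to a positive finite limit. Thus $k=M^{1-o(1)}$ and $k/N\le e^{-L}$.

*Theorem 2.2 ([13]):* Let $Z=\sup_F\sum_tF(J_t)$, where $F$ ranges over a family of functions with values in $[0,b]$. For $0<\theta\le1$ and $x>0$,

$$\Pr[Z>(1+\theta)\mathbb EZ+bx/\theta]\le e^{-x}.$$

This is Markov's inequality applied to the bound $\log\mathbb Ee^{\theta Z/b}\le(e^\theta-1)\mathbb EZ/b$ for self-bounding functions [13, Theorem 6.12].

## III. The Null Space on a Random Support

Let $E_{lj}=\varphi_l^\dagger\varphi_j$ for $j\notin\mathcal N(l)$, and $E_{lj}=0$ otherwise. If $\Phi h=0$ and $u=Eh$, then

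$$u_l=-\sum_{j\in\mathcal N(l)}(\varphi_l^\dagger\varphi_j)h_j,\qquad\|u\|_1\le D\|h\|_1,\qquad\|u\|_\infty\le\nu\|h\|_1.\tag{4}$$

So $u$ is tiny on most of $[N]$. If it is large on the sample, then a short random description of $h$ distinguishes the sample from $[N]$, and a union bound over descriptions excludes this. The sampling is a version of Maurey's empirical method [14]. Weighting a union bound by description length is a standard device [15].

We begin with three variance estimates. Call $v\in\mathbb C^N$ *spread* if $\|v\|_1\le1$ and $\|v_{\mathcal N(l)}\|_1\le\nu$ for all $l$.

*Lemma 3.1:* Let $z>0$. Each of the following holds with probability at least $1-Ne^{-L^2}$.

I. $\max_j\sum_t|E_{J_tj}|^2\le c/L+O(L^{-2})$.

II. $\max_j\sum_t(|E_{J_tj}|^2-z)_+\le8k/(M^2z)+L^{-6}$.

III. $\sup_{v\text{ spread}}\sum_t\big|\sum_jv_jE_{J_tj}^2\big|=O(L^{-3})$.

*Proof:* We apply Theorem 2.2 with $b=\nu^2$ and $x=L^2$. Part I follows from (2) with $\theta=1/L$. Part II follows from (2) and $(s-z)_+\le s^2/z$, with $\theta=1$.

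For Part III we take $\theta=1$, so it suffices to bound the expectation. If $v$ is spread, then $B=\sum_jv_j\varphi_j\varphi_j^\top$ satisfies

$$\|B\|_F^2\le\sum_{j,l}|v_j||v_l||\varphi_l^\dagger\varphi_j|^2\le\nu+\nu^2.$$

The neighbors omitted from $E$ contribute at most $D/N$ on average. Hence (2) gives

$$k\,\mathbb E\Big|\sum_jv_jE_{Jj}^2\Big|\le k\Big(\frac{2\sqrt{2\nu}}M+\frac DN\Big)=O(L^{-3}).$$

Apply symmetrization and the contraction principle [13, Chapter 11] to the real and imaginary parts. The expected supremum is then at most $O(L^{-3})$ plus a constant times

$$\mathbb E\max_j\Big|\sum_t\epsilon_tE_{J_tj}^2\Big|=O\big(\nu\sqrt{\log N}\big)\Big(\mathbb E\max_j\sum_t|E_{J_tj}|^2\Big)^{1/2}=O(\nu).$$

Here the $\epsilon_t$ are independent random signs, and the last step uses Part I. ■

Next we describe the sampling. In this section $q=\lceil L\rceil$, and null vectors are normalized by $\|h\|_1=\cos(\pi/q)$. An *atom* is a pair $a=(j,\omega)\in[N]\times\Omega_q$. The convex hull of $\Omega_q$ contains the disc of radius $\cos(\pi/q)$. So there is a probability distribution $p$ on atoms with

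$$\sum_\omega p_{(j,\omega)}\,\omega=h_j,\qquad \bar p_j\doteq\sum_\omega p_{(j,\omega)}=|h_j|/\|h\|_1.$$

For $\sigma\in\Omega_q$ put $x_a(l,\sigma)=\mathrm{Re}(\bar\sigma\omega E_{lj})$. Then $\sum_ap_ax_a(l,\sigma)=\mathrm{Re}(\bar\sigma u_l)$. Given *gains* $0<\lambda_a\le L^3$ and a multiset $T$ of atoms, define

$$Y_T(l)\doteq\max_\sigma\sum_{a\in T}\log\big(1+\lambda_ax_a(l,\sigma)\big),\qquad Q(l)\doteq\max_\sigma\sum_ap_a\lambda_ax_a(l,\sigma)^2.$$

For $s_0\ge0$ and $0<H\le L/4$, put $\psi(s)=\min\{(s-s_0)_+,H\}$ and $F_T=\psi(Y_T)$.

*Lemma 3.2:* Let $\Gamma>0$. Suppose that the multiplicities of the atoms in $T$ are independent Poisson variables with means $\Gamma p_a/\lambda_a$. Then

I. $k\,\mathbb E_T\mathbb E_J(e^{F_T(J)}-1)\le kqe^{1-s_0}+\Gamma e^{-L/2}$.

II. $\mathbb E_TF_T(l)\ge\psi\big(\Gamma(1-\frac1L)|u_l|-\frac\Gamma2(1+\frac1L)Q(l)\big)-\sqrt{2\Gamma Q(l)}$ for every $l$.

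*Proof:* I. The Poisson generating function gives

$$\mathbb E_Te^{Y_T(l)}\le\sum_\sigma e^{\Gamma\,\mathrm{Re}(\bar\sigma u_l)}\le qe^{\Gamma|u_l|}.$$

When $\Gamma|u_l|\le1$, we use $e^{F_T}-1\le e^{Y_T-s_0}$. By (4), at most $\Gamma D$ indices remain, and they contribute at most $ke^H\Gamma D/N\le\Gamma e^{-L/2}$.

II. Choose $\sigma$ with $\mathrm{Re}(\bar\sigma u_l)\ge(1-1/L)|u_l|$. Each $s=\lambda_ax_a(l,\sigma)$ has $|s|\le1/L$, so

$$\log(1+s)\ge s-\tfrac12(1+1/L)s^2,\qquad\log^2(1+s)\le2s^2.$$

For this $\sigma$, the sum in $Y_T(l)$ therefore has mean at least the displayed argument of $\psi$, and variance at most $2\Gamma Q(l)$. The claim follows because $\psi$ is nondecreasing and 1-Lipschitz. ■

Our union bounds use two elementary facts. For a fixed function $F\ge0$,

$$\mathbb E\exp\Big(\sum_tF(J_t)-k\,\mathbb E_J(e^{F(J)}-1)\Big)\le1.\tag{5}$$

For multisets $T$ from an alphabet of size $d$, and $0<\varrho\le1/2$,

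$$\sum_T\varrho^{|T|}=(1-\varrho)^{-d}\le e^{2d\varrho}.\tag{6}$$

We first show that the large entries of $u$ on the sample carry little mass.

*Lemma 3.3:* With probability $1-O(LNe^{-L^2})$, every normalized null vector satisfies

$$\sum_{t:\,|u_{J_t}|\ge L^{1/4}/k}|u_{J_t}|=O(L^{-1/12}).$$

*Proof:* Consider the levels $\tau=s/k\le\nu$, where $s=2^dL^{1/4}$ and $d=0,1,\dots$. There are at most $2L$ levels. At level $\tau$, give all atoms the gain $\lambda=L\min\{s^{1/3},L^2\}$, and set

$$\Gamma=4L/\tau,\qquad s_0=2L,\qquad H=L/4,\qquad z=\tau/(4\lambda).$$

Let $V(l)=\sum_j\bar p_j|E_{lj}|^2$, and let $k_1$ be the number of $t$ with $V(J_t)>2z$. By convexity and Lemma 3.1.II,

$$\tau k_1\le4\lambda\sum_t(V(J_t)-z)_+\le\frac{128\lambda^2k^2}{M^2s}+4\lambda L^{-6}=O(s^{-1/3}+L^{-2}).$$

Let $k_2$ be the number of remaining $t$ with $|u_{J_t}|\ge\tau$. Apply Markov's inequality to (5) and sum with the weights (6), taking $\varrho=1/(2qN)$. With probability at least $1-e^{-L^2}$, every $T$ satisfies

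$$\sum_tF_T(J_t)\le k\,\mathbb E_J(e^{F_T(J)}-1)+|T|\log(2qN)+1+L^2.\tag{7}$$

This event does not depend on $h$.

Now fix $h$ and average (7) over the Poisson multiset of Lemma 3.2, for which $\mathbb E|T|=\Gamma/\lambda$. An index counted by $k_2$ has $Q\le\lambda V\le\tau/2$. It therefore contributes at least $\psi(3L-5)-2\sqrt L\ge L/5$ to the left side. Since $kqe^{1-2L}\le1$ and $\log(2qN)\le3L$,

$$k_2L/5\le\Gamma e^{-L/2}+3L\Gamma/\lambda+2+L^2.$$

Using $\tau\le\nu$, we obtain $\tau k_2=O(s^{-1/3}+L^{-2})$.

The entries with modulus in $[\tau,2\tau)$ have total mass at most $2\tau(k_1+k_2)$. Summing over the levels proves the lemma. ■

The other entries are handled at a single scale, which gives the sharp constant. Atoms near the sample can be described cheaply, by pointing to a position in the sample.

*Theorem 3.1:* Let $U=\bigcup_{t\le k}\mathcal N(J_t)$. With probability at least $1-e^{-L^2/2}$, every null vector $h$ satisfies

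$$\sum_t|(Eh)_{J_t}|\le\sqrt c\,\|h_{U^c}\|_1+o(1)\|h\|_1,$$

where $o(1)$ is uniform in $h$.

*Proof:* Set $\Gamma=k\sqrt L$, $s_0=\log q$, $H=L^{3/4}$, and

$$\lambda_1=2L/\sqrt c,\qquad\lambda_2=\sqrt{L\,(H+\log(2qD))}.$$

By (A3), $\lambda_2=o(L)$.

Fix an ordering of each neighborhood. A *description* has three parts:

- a list of $\lfloor L^4\rfloor$ column indices, denoted $J_{k+1},J_{k+2},\dots$;
- a multiset $T_1$ of atoms, each with gain $\lambda_1$;
- a multiset $T_2$ of *addresses* $(t,d,\omega)$, where $t\le k+L^4$, $d\le D$ and $\omega\in\Omega_q$.

An address stands for the atom $(j,\omega)$ with gain $\lambda_2$, where $j$ is the $d$th element of $\mathcal N(J_t)$. It is ignored if there is no such element. Let $T$ be the resulting multiset of atoms.

Fix a description and condition on the sample positions named in $T_2$. Then $F_T$ is a fixed function. The named positions contribute at most $H|T_2|$ to $\sum_{t\le k}F_T(J_t)$, and (5) applies to the others.

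There are at most $e^k$ lists, $qN$ atoms and $2kqD$ addresses. Use (6) with $\varrho=k/(qN)$ for $T_1$ and $\varrho=1/(2qD)$ for $T_2$. With probability at least $1-e^{-L^2}$, every description satisfies

$$\sum_{t\le k}F_T(J_t)\le k\,\mathbb E_J(e^{F_T(J)}-1)+|T_1|\log\frac{qN}k+|T_2|\big(H+\log(2qD)\big)+5k+L^2.\tag{8}$$

Fix a sample for which (8), Lemma 3.3, and Parts I and III of Lemma 3.1 hold. Fix a normalized null vector $h$.

Start with $C=U$. While some $l$ has $\bar p(\mathcal N(l)\setminus C)>\nu$, append $l$ to the list and add $\mathcal N(l)$ to $C$. This takes fewer than $L^4$ steps, after which we pad the list arbitrarily. Put $w=\bar p(C^c)$, so that $w\le\|h_{U^c}\|_1/\|h\|_1$.

Give the atoms over $C$ gain $\lambda_2$ and one address each. Give all other atoms gain $\lambda_1$. The Poisson multiset of Lemma 3.2 then has a description with $\mathbb E|T_1|=\Gamma w/\lambda_1$ and $\mathbb E|T_2|\le\Gamma/\lambda_2$. We have $\log(qN/k)=(1+o(1))L$ and $k=o(\Gamma)$. Averaging (8) and using Lemma 3.2.I gives

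$$\sum_{t\le k}\mathbb E_TF_T(J_t)\le\Gamma\big(w\sqrt c/2+o(1)\big).\tag{9}$$

Next we bound $Q$. Let $v_j=\sum_\omega p_{(j,\omega)}\omega^2$ for $j\notin C$, and $v_j=0$ otherwise. By the construction of $C$, the vector $v$ is spread. Since $x_a(l,\sigma)^2=\frac12|E_{lj}|^2+\frac12\mathrm{Re}(\bar\sigma^2\omega^2E_{lj}^2)$,

$$Q(l)\le\lambda_2\sum_{j\in C}\bar p_j|E_{lj}|^2+\frac{\lambda_1}2\sum_{j\notin C}\bar p_j|E_{lj}|^2+\frac{\lambda_1}2\Big|\sum_jv_jE_{lj}^2\Big|.$$

Lemma 3.1 now gives

$$\sum_{t\le k}Q(J_t)\le w\sqrt c+o(1).\tag{10}$$

If $|u_{J_t}|<L^{1/4}/k$, the argument of $\psi$ in Lemma 3.2.II is at most $H$. In that range $\psi(s)\ge s-s_0$. Sum over these $t$, divide by $\Gamma$, and use (9), (10) and the Cauchy-Schwarz inequality:

$$\Big(1-\frac1L\Big)\sum_{t:\,|u_{J_t}|<L^{1/4}/k}|u_{J_t}|\le\frac{w\sqrt c}2+\frac{w\sqrt c}2+\frac{k\log q}\Gamma+O\Big(\sqrt{k/\Gamma}\Big)+o(1).$$

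The right side is $w\sqrt c+o(1)$. Lemma 3.3 covers the remaining $t$. ■

## IV. Dual Certificates on a Random Support

To exclude every phase pattern we must bound $\sum_t|\varphi_{J_t}^\dagger y|$ uniformly over $\mathcal Y$. By (2), $\mathcal Y$ lies in the ball of radius $\sqrt M$. Covering that ball at scale $\delta\sqrt M$ takes $e^{\Theta(M)}$ points, too many for a union bound with $k=o(M)$ samples. We first show that $\mathcal Y$ needs far fewer.

*Lemma 4.1:* For every $\eta>0$ there is an integer $p_0\ge3$ with the following property. Let $\kappa_p$ be the cumulants of a random probability measure $P$ on $[-1,1]$. If $|\mathbb E\kappa_p|\le1/p_0$ for $3\le p\le p_0$, then $\mathbb E\kappa_2\le\eta$.

*Proof:* On the strip $|\mathrm{Im}\,z|<1$ we have $\mathrm{Re}\int e^{zx}dP\ge\cos(1)\int e^{x\,\mathrm{Re}z}dP$. So

$$\Psi(z)=\mathbb E\,\frac{\int xe^{zx}\,dP(x)}{\int e^{zx}\,dP(x)}$$

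is analytic on the strip and bounded by $1/\cos(1)$. It satisfies $\Psi^{(p-1)}(0)=\mathbb E\kappa_p$.

Suppose the claim fails for every $p_0$. By Montel's theorem, the corresponding functions have a subsequential limit $\Psi$ that is bounded and analytic on the strip. It has $\Psi'(0)\ge\eta$, and all its higher derivatives vanish at 0. It is therefore a nonconstant affine function, which cannot be bounded on the strip. ■

*Lemma 4.2:* For every $\delta>0$ there is $\rho>0$ such that, for large $M$, the set $\mathcal Y$ is covered by at most $4\exp(6M^{1-\rho})$ balls of radius $\delta\sqrt M$ with centers in $\mathcal Y$.

*Proof:* Let $\mathcal Y_0$ be a maximal $\delta\sqrt M$-separated subset of $\mathcal Y$. The balls around its points cover $\mathcal Y$. Take $p_0$ from Lemma 4.1 with $\eta=\delta^2/8$, and set $\rho=1/(4p_0)$ and $\beta=M^{-\rho}$.

For a standard Gaussian vector $g\in\mathbb R^n$, let $P_g(y)\propto e^{\beta\langle g,y\rangle}$ be the Gibbs measure on $\mathcal Y_0$, and let $\bar y(g)$ be its mean. Let $b=\omega\varphi_J$ be independent of $g$, with $\omega$ uniform on $\Omega_4$. Under $P_g$, the variable $\langle b,y\rangle$ lies in $[-1,1]$. Call its cumulants $\kappa_p$.

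The $(p-1)$th derivative of $\langle b,\bar y(g)\rangle$ in the direction $b$ is $\beta^{p-1}\kappa_p$. Gaussian integration by parts therefore gives

$$\beta^{p-1}\,\mathbb E\kappa_p=\mathbb E_g\big\langle\bar y(g),\ \mathbb E_b[\mathrm{He}_{p-1}(\langle g,b\rangle)\,b]\big\rangle,$$

where $\mathrm{He}_d$ is the monic Hermite polynomial. For unit vectors $b$ and $b'$,

$$\mathbb E_g\,\mathrm{He}_d(\langle g,b\rangle)\,\mathrm{He}_d(\langle g,b'\rangle)=d!\,\langle b,b'\rangle^d.$$

Let $b'$ be an independent copy of $b$. For $p\ge3$, (2) gives $\mathbb E|\langle b,b'\rangle|^p\le(4/M^2)^{3/4}$. Since $\|\bar y(g)\|\le\sqrt M$, the Cauchy-Schwarz inequality yields

$$|\mathbb E\kappa_p|\le\beta^{1-p}\big(M\,(p-1)!\,(4/M^2)^{3/4}\big)^{1/2}=O(\beta),\qquad3\le p\le p_0.$$

So Lemma 4.1 applies for large $M$. If $y$ and $y'$ are independent samples from $P_g$, then

$$\frac{\delta^2}8\ge\mathbb E\kappa_2=\frac{\mathbb E\|y-y'\|^2}{2n}\ge\frac{\delta^2}4\Pr[y\ne y'].$$

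Hence $\Pr[y=y']\ge1/2$.

On the other hand, $\|g\|\le2\sqrt n$ with probability at least $3/4$. In that case every point has $P_g$-mass at most $e^{6\beta M}/|\mathcal Y_0|$. Thus $1/2\le1/4+e^{6\beta M}/|\mathcal Y_0|$, which is the claimed bound. ■

We now treat a single ball. For $y_0\in\mathcal Y$ define

$$f(y_0)\doteq\mathbb E|\varphi_J^\dagger y_0|,\qquad Z(y_0)\doteq\max\Big\{\sum_t|\varphi_{J_t}^\dagger v|:\ y_0+v\in\mathcal Y,\ \|v\|\le\delta\sqrt M\Big\}.$$

The next proof reweights the columns by a discrete form of Eldan's stochastic localization [16]. Weights that grow too large are frozen, as coordinates are in the walk of Lovett and Meka [17].

*Lemma 4.3:* For every $\eta>0$ there is $\delta>0$ such that, for large $M$ and all $y_0\in\mathcal Y$,

$$\mathbb EZ(y_0)\le k\Big(\frac{1-f(y_0)}{\sqrt c}+\eta\Big).$$

*Proof:* Fix constants $0<\gamma<1/4$, $q\ge3$ and $0<\delta<1$, to be chosen at the end. Implied constants may depend on them, but not on $y_0$.

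*Step 1: Centering the optimal phases.* As functions of the whole sample, choose a maximizer $v$ and phases $\sigma_t\in\Omega_q$ such that $b_t=\sigma_t\varphi_{J_t}$ satisfies $\langle b_t,v\rangle\ge\cos(\pi/q)|\varphi_{J_t}^\dagger v|$.

Reveal the pairs $(J_t,\sigma_t)$ in order, and write $\mathbb E_t$ for expectation given the first $t$ pairs. Let $\rho_t$ be the conditional density of the $t$th pair with respect to the uniform law on $[N]\times\Omega_q$, evaluated at that pair.

Each realized sequence has probability $N^{-k}$, so $\prod_t\rho_t=q^k$. Also $\mathbb E(\log\rho_t)_-\le1/e$, because $x\log(1/x)\le1/e$. Hence

$$\sum_t\Pr[\rho_t>1/\delta]\le k\,\frac{1+\log q}{\log(1/\delta)}.$$

Put $\tilde b_t=b_t\mathbf 1[\rho_t\le1/\delta]$. Let $b=\omega\varphi_J$, with $\omega$ independent and uniform on $\Omega_q$. For every $F\ge0$ that is determined by the past and has $F(0)=0$,

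$$\mathbb E_{t-1}F(\tilde b_t)\le\delta^{-1}\mathbb E_bF(b).\tag{11}$$

Applying this to squares of linear forms gives $\|\mathbb E_{t-1}\tilde b_t\|\le(\delta n)^{-1/2}$. Let $X=\sum_t(\tilde b_t-\mathbb E_{t-1}\tilde b_t)$. Since $\|v\|\le\delta\sqrt M$ and $|\langle b_t,v\rangle|\le2$,

$$\cos(\pi/q)\,\mathbb EZ(y_0)\le\mathbb E\langle X,v\rangle+k\sqrt\delta+2k\,\frac{1+\log q}{\log(1/\delta)}.\tag{12}$$

*Step 2: The weights.* Let $a_j$ be a unimodular multiple of $\varphi_j$ with $\langle a_j,y_0\rangle=|\varphi_j^\dagger y_0|$. Put $e_j(b)=\langle b,a_j\rangle\mathbf 1[|\langle b,a_j\rangle|\le\nu]$. When $b$ is a unimodular multiple of a column, the truncation affects at most $D$ indices $j$. Set

$$\lambda=\sqrt{2n(1-3\gamma)L/k}=O(L),\qquad K=e^{(1-\gamma)L},\qquad\zeta=\frac{nKD}N=2De^{-\gamma L}.$$

By (A3), $\zeta$ is smaller than any fixed power of $1/L$.

Let $\xi_t(j)=e_j(\tilde b_t)-\mathbb E_{t-1}e_j(\tilde b_t)$. With entrywise operations, define

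$$w_0=1,\qquad\tilde w_t=w_t\mathbf 1[w_t\le K],\qquad w_t=w_{t-1}+\lambda\tilde w_{t-1}\xi_t.$$

Since $\lambda|\xi_t(j)|\le2\lambda\nu=o(1)$, each $w_t(j)$ is a positive martingale with mean 1.

For $x\in\mathbb R^N$, let $A(x)=\frac1N\sum_jx(j)\,a_j\otimes a_j$, an operator on $\mathbb R^n$. Put $A_t=A(\tilde w_t)$. The next two steps show that $A_t$ stays close to $I/n$.

*Step 3: Little mass is frozen.* Let $W_t=\frac1N\sum_jw_t(j)^{1+\gamma}$ and $A'=A(\tilde w_{t-1}^{1+\gamma})$. Taylor's theorem and the bound $\mathbb E_{t-1}\xi_t(j)^2\le\mathbb E_{t-1}\langle\tilde b_t,a_j\rangle^2$ give

$$\mathbb E_{t-1}W_t\le W_{t-1}+(1+o(1))\frac{\gamma(1+\gamma)\lambda^2}2\,\mathbb E_{t-1}\langle\tilde b_t,A'\tilde b_t\rangle.$$

Apply (11) to $F(b)=(\langle b,A'b\rangle-\mathrm{tr}A'/n)_+$, and then use (3). The last expectation is at most $(W_{t-1}+4\delta^{-1}\|A'\|_F)/n$. Separating neighbors from non-neighbors gives

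$$\|A'\|_F^2\le\nu^2W_{t-1}^2+W_{t-1}K^{1+\gamma}D/N\le\nu^2W_{t-1}^2+W_{t-1}/M.$$

Since $\mathbb EW_{t-1}\ge1$, it follows that $\mathbb E\|A'\|_F=o(1)\,\mathbb EW_{t-1}$. Iterating gives

$$\mathbb EW_t\le\exp\big((1+o(1))\gamma(1+\gamma)(1-3\gamma)L\big),\qquad t\le k.$$

The expected frozen mass therefore satisfies

$$0\le1-\mathbb E\,\mathrm{tr}A_t\le K^{-\gamma}\,\mathbb EW_t\le e^{-\gamma^2L}.\tag{13}$$

*Step 4: The weights stay isotropic.* We have $0\le\tilde w_t\le\tilde w_{t-1}(1+\lambda\xi_t)$, and $\|A(x)\|_F$ is increasing in each entry of $x\ge0$. Bounding a variance by a second moment and using (11), we get

$$\mathbb E_{t-1}\|A_t\|_F^2\le\|A_{t-1}\|_F^2+\lambda^2\delta^{-1}\,\mathbb E_b\|A(\tilde w_{t-1}e(b))\|_F^2.$$

Replacing $e_j(b)$ by $\langle b,a_j\rangle$ changes the last operator by at most $KD/N=\zeta/n$ in Frobenius norm. After this replacement, its mean squared norm is

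$$\frac1{nN^2}\sum_{j,l}\tilde w_{t-1}(j)\tilde w_{t-1}(l)\langle a_j,a_l\rangle^3\le\frac1n\Big(\nu\|A_{t-1}\|_F^2+\frac\zeta n\,\mathrm{tr}A_{t-1}\Big).$$

So $s_t=n\,\mathbb E\|A_t\|_F^2$ satisfies

$$s_t\le s_{t-1}+\frac{2\lambda^2}{\delta n}\big(\nu s_{t-1}+\zeta+\zeta^2\big).$$

For the initial value, put $B=A_0-I/n$, which has trace zero. By (3), $\|B\|_F^2=\mathbb E\langle a_J,Ba_J\rangle\le2\|B\|_F/M$. Hence $s_0\le1+8/M$. Since $k\lambda^2/n\le2L$ and $\nu=L^{-4}$, we obtain $s_t\le1+O(L^{-3})$ for $t\le k$. Together with (13), this gives

$$\tfrac1n\mathbb E\|nA_t-I\|_F^2=s_t-2\,\mathbb E\,\mathrm{tr}A_t+1=O(L^{-3}).\tag{14}$$

*Step 5: The barycenter follows $X$.* Let $z_t=\frac1N\sum_jw_t(j)a_j$. The increment $\frac n\lambda(z_t-z_{t-1})$ is obtained by conditionally centering the vector

$$\frac nN\sum_j\tilde w_{t-1}(j)\,e_j(\tilde b_t)\,a_j.$$

This vector differs from $nA_{t-1}\tilde b_t$ by at most $\zeta$ in norm. By orthogonality of martingale increments, (11) and (14),

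$$\mathbb E\Big\|X-\frac n\lambda(z_k-z_0)\Big\|^2\le2\sum_t\Big(\frac{\mathbb E\|nA_{t-1}-I\|_F^2}{\delta n}+\zeta^2\Big)=O(kL^{-3}).$$

This error contributes $O(\sqrt{MkL^{-3}})=o(k)$ to $\mathbb E\langle X,v\rangle$.

Since $y_0+v\in\mathcal Y$, every $j$ satisfies $\langle a_j,v\rangle\le1-|\varphi_j^\dagger y_0|$. The weights are positive with mean 1, so $\mathbb E\langle z_k,v\rangle\le1-f(y_0)$. Also $|\langle z_0,v\rangle|\le\delta$ by (2). Finally, $n/\lambda=k/\sqrt{(1-3\gamma)c}$. Therefore

$$\mathbb E\langle X,v\rangle\le k\,\frac{1-f(y_0)+\delta}{\sqrt{(1-3\gamma)c}}+o(k).$$

Substitute this in (12). Choose $\gamma$ small and $q$ large, and then choose $\delta$ small. ■

*Theorem 4.1:* Suppose that $c\ge1$, and fix $\eta>0$. With probability $1-e^{-\Omega(k)}$,

$$\max_{y\in\mathcal Y}\ \frac1k\sum_t|\varphi_{J_t}^\dagger y|\le\frac34+\frac1{4\sqrt c}+\eta.$$

*Proof:* For $y\in\mathcal Y$, the design property gives

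$$\frac{2\|y\|^4}{M(M+1)}=\sum_j\varpi_j|\varphi_j^\dagger y|^4\le\sum_j\varpi_j|\varphi_j^\dagger y|^2=\frac{\|y\|^2}M.$$

So $\|y\|^2\le(M+1)/2$. By (2), $f(y)\le3/4$ for $M\ge8$.

Take $\delta$ from Lemma 4.3 with $\eta/3$ in place of $\eta$. Take the cover from Lemma 4.2, which has $e^{o(k)}$ centers. Apply Theorem 2.2 with $\theta$ a small constant and $x$ a small multiple of $k$. With probability $1-e^{-\Omega(k)}$, every center $y_0$ satisfies

$$\frac1k\sum_t|\varphi_{J_t}^\dagger y_0|\le f(y_0)+\frac\eta3,\qquad\frac{Z(y_0)}k\le\frac{1-f(y_0)}{\sqrt c}+\frac{2\eta}3.$$

Add these bounds. Since $c\ge1$, the sum is nondecreasing in $f(y_0)$, which is at most $3/4$. ■

## V. Extended Delsarte-Goethals Frames

We first combine the two preceding sections.

*Theorem 5.1:* Let $\Phi$ be admissible, fix $0<\varepsilon<1$, and let $S$ be a uniformly random $k$-subset of $[N]$.

I. If $k\le(1-\varepsilon)M/L$, then with probability $1-o(1)$ every null vector satisfies

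$$\|h_S\|_1\le\big(\max\{\mu,\sqrt{1-\varepsilon}\}+o(1)\big)\|h_{S^c}\|_1,\tag{15}$$

and every vector supported in $S$ is recovered. If $D=1$ and $M$ is large, the failure probability is at most $2e^{-L^2/2}$.

II. If $k\ge(1+\varepsilon)M/L$, then with probability $1-e^{-\Omega(M/L)}$ no vector $\alpha$ whose support contains $S$ is a minimizer of (1).

*Proof:* The first conclusion passes to subsets of $S$, and the second to supersets. We may therefore take $k=\lfloor(1-\varepsilon)M/L\rfloor$ and $k=\lceil(1+\varepsilon)M/L\rceil$, respectively.

Since $k^2/N\to0$, the indices $J_1,\dots,J_k$ are distinct with probability at least $1/2$. Conditioned on this event they form a uniform subset $S$, and failure probabilities at most double.

I. If $D=1$, the neighborhoods of the elements of $S$ are disjoint. Otherwise $N\ge M^3$, and they are disjoint except with probability at most $k^2D^2/N\le D^2N^{-1/3}=o(1)$. When they are disjoint, (4) and Theorem 3.1 give

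$$\|h_S\|_1\le\mu\|h_{U\setminus S}\|_1+\|(Eh)_S\|_1\le\mu\|h_{U\setminus S}\|_1+\sqrt c\,\|h_{U^c}\|_1+o(1)\|h\|_1.$$

This implies (15). The constant in (15) is eventually less than 1 by (A2), so Theorem 2.1 gives recovery.

II. Here $c\ge1+\varepsilon$, so the bound in Theorem 4.1 is less than 1 for small $\eta$. Hence no $y\in\mathcal Y$ has $|\varphi_j^\dagger y|=1$ throughout $S$. Theorem 2.1 completes the proof. ■

Now let $m$ be odd, $M=2^m$ and $0\le r\le(m-1)/2$. We use the following facts from [18], [19]. The set $DG(m,r)$ is a binary vector space of $M^{r+1}$ symmetric $m\times m$ matrices. Its nonzero elements have rank at least $m-2r$, and it contains the Kerdock set $DG(m,0)$. For each $P\in DG(m,r)$, the vectors

$$\varphi_{(P,b)}(x)=M^{-1/2}\,i^{\,x^\top Px+2b^\top x},\qquad x,b\in\mathbb F_2^m,$$

with exponents computed modulo 4, form an orthonormal basis. Different bases satisfy the Gauss sum bound

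$$|\varphi_{(P,b)}^\dagger\varphi_{(P',b')}|\le2^{-\mathrm{rank}(P\oplus P')/2}.\tag{16}$$

The EDGF [1] consists of these bases together with the standard basis.

*Theorem 5.2:* Fix $0<\varepsilon<1$. Let $\Phi$ be the EDGF with parameters $(m,r)$, let $k^*=M/\log(M^{r+1}+1)$, and let $S$ be a uniformly random set of $k$ columns. As $m\to\infty$ through odd values, the following hold with probability $1-o(1)$, uniformly in $0\le r\le(m-1)/2$.

I. If $k\le(1-\varepsilon)k^*$, then (1) recovers every vector supported in $S$.

II. If $k\ge(1+\varepsilon)k^*$, then for every $\alpha$ with support $S$ there is $z\in\mathbb C^N$ with $\Phi z=\Phi\alpha$ and $\|z\|_1<\|\alpha\|_1$.

For fixed $r$ and large $m$, both failure probabilities are at most $1/N$.

*Proof:* By Theorem 5.1, it suffices to check admissibility for an arbitrary sequence $r=r(m)$.

(A1) The EDGF is a union of orthonormal bases, so it is tight. By (16), each of the $M^r$ cosets of $DG(m,0)$, together with the standard basis, gives $M+1$ mutually unbiased bases. Such a system is a projective 2-design [20]. The average of these designs gives every column weight at least $1/(M^{r+1}(M+1))\ge1/(2N)$.

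(A2) We have $L\le m^2$, and $\mu\le1/\sqrt2$ by (16).

(A3) For large $m$ we have $M^{-1/2}\le\nu$, so each standard basis vector is its own only neighbor. By (16), any other pair of neighbors has $\mathrm{rank}(P\oplus P')<8\log_2L$. At most $M^{2d}$ binary $m\times m$ matrices have rank at most $d$. Hence

$$\log D\le(1+16\log_2L)\log M=O(m\log m).$$

If $D>1$, then $m-2r<8\log_2L$, so $r\ge m/4$ for large $m$. In that case $N\ge M^3$ and $L=\Omega(m^2)$, which gives $\log D=o(L)$.

For fixed $r$ and large $m$ we have $D=1$, and the last claim follows from the bounds in Theorem 5.1. ■

*Remark 5.1:* For $r=(m-1)/2$, the set $DG(m,r)$ contains all binary symmetric matrices. The identity $i^{x_1}=\frac{1+i}2+\frac{1-i}2(-1)^{x_1}$ then exhibits three dependent columns. So the spark is 3 and the coherence is $1/\sqrt2$. Worst-case recovery fails at $k=2$, while every vector on a typical support is recovered up to sparsity $(1-\varepsilon)k^*=\Theta(M/\log^2M)$.

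*Remark 5.2:* Part II needs the standard basis. Without it, the row $x=0$ of $\Phi$ is constant, and every nonnegative vector is a minimizer of (1).

*Remark 5.3:* Every sequence of complete sets of mutually unbiased bases with $M\to\infty$ is admissible, with $D=1$ for large $M$. Theorem 5.1 gives these frames the threshold $M/\log M$.

## VI. Conclusion

On a uniformly random support of an EDGF, complex Basis Pursuit passes from recovering every vector to recovering none at sparsity $(1+o(1))M/\log(N/M)$. This holds for every order of the frame, although the spark falls from order $\sqrt M$ to 3 as the order grows.

The recovery statement also holds for real signals when the decoder is restricted to $\mathbb R^N$. The failure statement is proved only for the decoder (1), whose inputs may be real or complex. Its analogue for the restricted decoder, and the width of the transition, are left open.
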